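# The Worst-Case Length of the LASSO Isotone Solution Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** LASSO Isotone (LISO) fits an additive model with increasing components under a total variation penalty. Its fitted values are piecewise linear in the tuning parameter, and with one covariate and $n$ observations there are fewer than $n$ knots. We show that for every $p\ge2$ and all large $n$, the largest possible number of knots with $p$ covariates is $\min(n,p)^{\Theta(n)}$. The lower bound is attained with a binary response and no tied covariate values. For $p\ge3$ it needs no special response: on designs that we construct, independent and identically distributed noise with positive variance and finite fourth moment attains it with probability tending to one. For $p=2$, by contrast, Gaussian noise makes the expected number of knots polynomial in $n$ and the signal to noise ratio, on every design. These results concern the exact path over all positive tuning parameters.

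## 1 Introduction

A penalised regression is rarely fitted at only one value of its tuning parameter. When the family of fits is piecewise linear, it can be computed exactly, one piece after another. The cost of doing so is at least the number of pieces.

Suppose we observe a response $Y\in\mathbb R^n$ and covariates $X=(X^{(1)},\dots,X^{(p)})\in\mathbb R^{n\times p}$. The additive isotonic model of Bacchetti [1989] describes $Y$ by a sum of increasing functions of the individual covariates. To make this model usable for large $p$, Fang and Meinshausen [2012] penalise the total variation of each component, and call the result LISO. For $p=1$, their Theorems 1 and 2 describe the entire path. The ordinary isotonic fit is truncated between two thresholds that move monotonically towards each other, so there are fewer than $n$ knots. For larger $p$ they compute full paths by adapting least angle regression [Efron et al., 2004]. We ask how much of the univariate simplicity can survive.

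For the LASSO with $d$ unrestricted columns, Mairal and Yu [2012] showed that the path can have $(3^d+1)/2$ pieces. Gärtner et al. [2012] gave an exponential example for support vector machines. Such examples use carefully scaled real matrices, and for the LASSO a Gaussian perturbation of the matrix gives polynomial bounds [Li and Singer, 2018; see also Sharma, 2026]. Structure can also shorten the path: the one-dimensional fused LASSO has $O(n)$ pieces, and $O(n^2)$ with arbitrary weights [Bento et al., 2018].

None of this settles the question for LISO. Its columns are zero-one vectors determined by $p$ rankings, so they cannot be scaled. In the absence of ties, a small perturbation of $X$ does not change them at all.

In this paper we determine the worst case up to a constant in the exponent, and find when noise in the response removes it. The number of knots behaves as follows.

| | $p=1$ | $p=2$ | $p\ge3$ |
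|---|---|---|---|
| Worst design and response | $<n$ | $2^{\Theta(n)}$ | $\min(n,p)^{\Theta(n)}$ |
| Worst design, $Y\sim N(0,I)$ | $<n$ | $O(n^{7/2})$ in expectation | $\min(n,p)^{\Theta(n)}$ with probability $\to1$ |

We know of no earlier superpolynomial lower bound for LISO. The closest work to our two-covariate example is that of Klimm and Warode [2019], whose nested Braess networks give parametric flows with exponentially many breakpoints. Their cost coefficients grow geometrically, whereas our data consist of two permutations and $n$ bits.

Several ideas in the proofs come from elsewhere. Chains of stages on separated scales go back to Klee and Minty [1972] and Amenta and Ziegler [1999]. We count oscillations of composed zigzags as in Telgarsky [2016]. That three families of sums can encode general linear systems is familiar from discrete tomography [Gardner et al., 1999] and transportation polytopes [De Loera and Onn, 2006]. Our way of producing large coefficients from zero-one vectors uses the disjoint recovery sets of coding theory [Fazeli et al., 2015]. The polynomial bound for $p=2$ follows the strategy of counting events in short intervals used by Brunsch et al. [2015] for minimum cost flows.

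Section 2 defines the path and bounds its length from above. Section 3 gives the main results, and Section 4 treats covariate selection, unknown signs and the location of the knots. The appendix contains the proofs.

## 2 The LISO solution path

For $\lambda>0$, a LISO solution minimises
$$
\frac12\Big\|Y-\alpha\mathbf 1-\sum_{k=1}^p f_k(X^{(k)})\Big\|^2+\lambda\sum_{k=1}^p\Delta(f_k) \tag{2.1}
$$
over an intercept $\alpha$ and nondecreasing functions $f_k$. Here $\Delta$ denotes total variation.

Call the indicator vector of a nonempty proper subset of the form $\{i:X_i^{(k)}>x\}$ a *cut*. There are at most $p(n-1)$ cuts. Up to a constant, the fitted vector is $\sum_a\beta_a a$, where $\beta_a\ge0$ is the step at the cut $a$, and the penalty is $\lambda\sum_a\beta_a$. A fit with residual $r$ is therefore optimal exactly when
$$
\langle\mathbf 1,r\rangle=0,\qquad \langle a,r\rangle\le\lambda\ \text{ for every cut }a,\quad\text{with equality if }\beta_a>0. \tag{2.2}
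$$
As for the ordinary LASSO [Tibshirani and Taylor, 2012], it follows that all solutions share one residual $r_\lambda$. It is the projection of $Y$ onto $\lambda P$, where
$$
P=\{r:\langle\mathbf 1,r\rangle=0,\ \langle a,r\rangle\le1\text{ for every cut }a\}.
$$

Let $T(\lambda)$ be the set of *tight* cuts, those with $\langle a,r_\lambda\rangle=\lambda$. If $T(\lambda)=T(\lambda')$, linear interpolation between solutions at $\lambda$ and $\lambda'$ preserves both (2.2) and the tight set. Each tight set thus occurs on an interval, on which $r_\lambda$ is affine.

**Definition 2.1.** A *knot* is a value $\lambda>0$ at which $r_\lambda$ is not differentiable. We write $K(X,Y)$ for the number of knots. A design is *tie-free* if each covariate takes $n$ distinct values.

Knots are defined through the residual, so they cannot be avoided by choosing among non-unique component fits.

**Theorem 1.** *For all $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$, we have $K(X,Y)\le(4\min(n,p))^n$.*

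This follows from standard counting. For large $p$ it uses the volume argument for zero-one polytopes, due to Bárány and refined by Fleiner et al. [2000].

## 3 Long paths

### 3.1 Two covariates

A second covariate is already enough to make the path exponentially long.

**Theorem 2.** *For every sufficiently large $n$, there are a tie-free $X\in\mathbb R^{n\times2}$ and a response $Y\in\{0,1\}^n$ with $K(X,Y)\ge2^{n/2000}$.*

With two covariates, (2.1) is the energy of an electrical network. Observations act as resistors and order constraints as diodes. The proof builds a ladder of identical sections, each of which doubles the number of oscillations that it receives.

The network structure also forces such examples to be fragile.

**Theorem 3.** *Let $p=2$ and $Y\sim N(\mu,\sigma^2I)$ with $\sigma>0$. For every fixed design and every $\mu\in\mathbb R^n$,*
$$
\mathbb E\,K(X,Y)\le2n^3\big(\sqrt n+\|\mu\|/\sigma\big).
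$$

### 3.2 Three or more covariates

From three covariates onwards, the design alone can force a long path.

**Theorem 4.** *Let $F$ be a distribution with positive variance and finite fourth moment. There are a constant $c=c(F)>0$ and deterministic tie-free designs $X_{n,p}\in\mathbb R^{n\times p}$, for $p\ge3$, such that if $Y_1,\dots,Y_n$ are independent with distribution $F$, then*
$$
\inf_{p\ge3}\ \mathbb P\big\{K(X_{n,p},Y)\ge\min(n,p)^{cn}\big\}\longrightarrow1\qquad(n\to\infty).
$$

The design encodes a chain of order $n$ stages. Every stage passes on the oscillations that it receives, whatever its noise. A stage with favourable noise multiplies their number by $Q$, a small power of $\min(n,p)$. The main difficulty is to spend only a bounded number of observations on each stage when $Q$ is large.

Taking $F$ to be a fair coin, and combining Theorems 1, 2 and 4, gives the worst case.

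**Corollary 5.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $p\ge2$,*
$$
\min(n,p)^{cn}\le\max_{X,Y}K(X,Y)\le(4\min(n,p))^n .
$$
*The lower bound holds for a tie-free design and a binary response. For $p\ge3$, a single design attains it for all but a vanishing fraction of the $2^n$ binary responses.*

**Remark 3.1.** Only ranks matter, so the covariate values in Theorems 2 and 4 may be taken to be $1/n,2/n,\dots,1$. The conclusions then survive any perturbation of the entries of $X$ by less than $1/(2n)$. The bound of Li and Singer [2018] does not apply, because it would require perturbing the cuts themselves.

## 4 Extensions and variations

### 4.1 Selection of covariates

A knot might only move a step within a component that has already been selected. The set of selected covariates can, however, change exponentially often too.

**Theorem 6.** *For every sufficiently large $n$, there are a tie-free $X\in\mathbb R^{n\times3}$, a binary response, and an increasing sequence of at least $2^{n/2000}$ tuning parameters along which $f_3$ is alternately constant in every solution and nonconstant in every solution.*

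### 4.2 Unknown signs

When the directions of monotonicity are unknown, Fang and Meinshausen minimise (2.1) without the monotonicity constraints. The same criterion underlies the fused LASSO additive model of Petersen et al. [2016].

**Theorem 7.** *For every $m\ge4$, there is a dataset with $p=2$, $n=18m+6$ and integer responses in $[-45,45]$ whose unconstrained path has at least $\lfloor2^m/3\rfloor$ knots. The covariates in this dataset have ties.*

### 4.3 Size of the tuning parameter

The knots exhibited in Theorem 2 occur at $\lambda$ of order $1/n$, and those in Theorem 4 at exponentially small $\lambda$. With noise of unit variance, the natural scale for $\lambda$ is instead $\sqrt n$.

Replication moves the first example to that scale. In the proof of Theorem 2, use $100m^3$ copies of each edge in place of $100$, with the same proportion of ones. This multiplies the relevant values of $\lambda$ by $m^3$ and gives $n\asymp m^4$. We obtain tie-free binary datasets with $p=2$ and $2^{\Omega(n^{1/4})}$ knots at values of $\lambda$ of order $\sqrt n$.

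## 5 Discussion

The short path of univariate LISO has no worst-case analogue for any $p\ge2$. Every algorithm that lists the pieces of the exact path needs exponential time on some inputs, and superexponential time in $n$ when $p$ also grows. This supports the use of a grid of tuning parameters, as in the larger experiments of Fang and Meinshausen. Our results give no lower bound for a single fit or for an approximate path.

The designs are artificial, and we have not optimised the constants. It remains open whether independent covariates give a polynomial expected number of knots for every $p$. We also do not know whether pure noise can produce exponentially many knots above $\lambda=1$.

## A Appendix: Proofs of theorems

### Proof of Theorem 1

It suffices to count tight sets. Map each cut $a$ to $\hat a=(a_i-a_n)_{i<n}\in\{0,\pm1\}^{n-1}$. If $\langle\mathbf 1,r\rangle=0$, then $\langle a,r\rangle=\sum_{i<n}\hat a_ir_i$. A tight set therefore consists of the cuts lying in one face, possibly empty, of the convex hull of the points $\hat a$.

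That face lies in a hyperplane of $\mathbb R^{n-1}$, so it is determined by at most $n-1$ cuts spanning its affine hull. This gives at most $\sum_{j\le n-1}\binom{p(n-1)}j\le(ep)^{n-1}$ tight sets.

For the other bound, let $d\le n-1$ be the dimension of the hull. Projection onto a suitable set of $d$ coordinates is injective on the hull, and gives a lattice polytope in $[-1,1]^d$. A triangulation using its vertices has at most $2^dd!$ simplices, since each has volume at least $1/d!$. Every face of the polytope has the same affine hull as a face of one of these simplices. Hence there are at most $2^{2d+1}d!\le(4n)^n$ faces. ∎

### Proof of Theorem 2

We first analyse the ladder, and then express it as a LISO problem. Fix $m\ge4$ and put $\ell=m+1$. For $x,x'\in\mathbb R^3$, let
$$
H(x,x')=\sum_{i=1}^3\Big\{\frac12\sum_{j\ne i}(x_j-x_i')^2+\frac32(x_i-x_i')_+^2\Big\}.
$$
For $u\in[0,1]$ and $z=(u,1,0)$, let $x_0,\dots,x_m\in\mathbb R^3$ minimise
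$$
\frac1{2\ell}\|x_0-z\|^2+\sum_{k=1}^mH(x_{k-1},x_k). \tag{A.1}
$$
This function is differentiable and strongly convex, so the minimiser is unique and continuous in $u$. Its entries lie in $[0,1]$, because truncation to that interval increases no term.

Say that $x\in\mathbb R^3$ has *type* $i$ if its two coordinates other than $x_i$ are equal. Say that it has *positive type* $i$ if, in addition, $x_i$ exceeds them.

**Lemma 1.**

*(a) No $x_k$ is a constant vector.*

*(b) If $x_{k-1}$ has type $i$, then $x_k$ has positive type $i$.*

*(c) There is an increasing list of $2^k+1$ values of $u$ at which $x_k$ has a type, with consecutive types different. For $k\ge1$, it arises from the list for $k-1$ by inserting a value of the third type between each pair of neighbours.*

*Proof.* (a) Suppose $x_k=w\mathbf 1$. Then all later vectors equal $x_k$, and the later terms of (A.1) have zero gradient. If $k=0$, stationarity gives $z=x_0$, which is impossible.

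If $k\ge1$, put $d=x_{k-1}-w\mathbf 1$. Stationarity in $x_k$ gives
$$
\max(2d_i,-d_i)=-(d_1+d_2+d_3)=:b\qquad(i=1,2,3).
$$
If $b>0$, each $d_i$ is $b/2$ or $-b$, and no three such numbers sum to $-b$. So $d=0$ and $x_{k-1}$ is constant. Induction reduces this to the case $k=0$.

(b) The vector $x_k$ uniquely minimises $H(x_{k-1},\cdot)+R$, where $R$ is the minimum of the later terms. The function $R$ is nonnegative, invariant under permutations, and zero on constants. By symmetry, $x_k$ has type $i$.

Let $w$ minimise $H(x_{k-1},\cdot)$ alone. Up to permutation, translation and positive scaling, there are two cases:
$$
x_{k-1}=(1,0,0),\ \ w=(\tfrac35,\tfrac12,\tfrac12);\qquad x_{k-1}=(0,1,1),\ \ w=(1,\tfrac45,\tfrac45). \tag{A.2}
$$
Thus $w$ has positive type $i$. If $x_k$ did not, the segment from $x_k$ to $w$ would contain a constant vector. At that vector $R=0$, and $H(x_{k-1},\cdot)$ is no larger than at $x_k$. By uniqueness $x_k$ would be constant, contradicting (a).

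(c) By symmetry, $x_0$ has type 2 at $u=0$ and type 3 at $u=1$. Suppose $x_{k-1}$ has types $i\ne j$ at two neighbouring values. By (b), $x_{k,i}-x_{k,j}$ has opposite signs at these values. It vanishes in between, and there $x_k$ has the third type. ∎

Modulo constants, $x_m$ cannot be affine on an interval containing four consecutive values of its list. Two of the four would share a type, so $x_m$ would have that type throughout. At some value it would then have two types, and so be constant. Hence $x_m$, modulo constants, has at least $\lfloor2^m/3\rfloor$ knots.

*The dataset.* We build a graph whose nodes lie on levels $-2,\dots,m+2$.

- Each level $k=0,\dots,m$ has main nodes $(k,i)$, for $i=1,2,3$. For $k<m$, each main node has a twin on the same level.
- For $0\le k<m$, join $(k,j)$ to $(k+1,i)$ whenever $i\ne j$. Join the twin of $(k,i)$ to $(k+1,i)$ by three parallel edges.
- From each $(0,i)$, run a path of $\ell$ edges through new nodes, one per level, to a common hub on level $m+1$. Call these paths the wires.
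- Attach one node on level $m+2$ to the hub. Attach to $(0,1)$ a path through levels $-1$ and $-2$.

There are $18m+6$ edges. Give the nodes of level $k$, other than twins, distinct heights $h(v)$ from $24k,24k+4,\dots,24k+20$. A twin has the height of its main node and is ordered just above it.

Each edge is an observation. Let $v$ be its end on an even level and $v'$ its end on an odd level. Then $X^{(1)}$ is the rank of $v$ in the height order, and $X^{(2)}$ is minus the rank of $v'$. The response is $h(v)-h(v')$, except that we add $-1$ on the first edge of wire 1 and $+1$ on the first edge of wire 2.

Absorb the intercept, and write $f_1=h+\pi$ on even levels and $f_2=-(h+\pi)$ on odd levels. Up to a constant, the penalty is $\lambda$ times the sum of $\pi$ on levels $m+1,m+2$ minus its sum on levels $-1,-2$. Keep this expression, and drop all order constraints except that $\pi$ at a twin is at least $\pi$ at its main node.

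Normalise $\pi$ to be zero at the hub, and write $x_{k,i}=\pi(k,i)$. We minimise over the remaining nodes.

- The twins produce the positive parts in $H$.
- The wires produce $\|x_0-(-1,1,0)\|^2/(2\ell)$.
- The nodes on levels $m+2,-1,-2$ take the values $-\lambda$, $x_{0,1}+2\lambda$ and $x_{0,1}+3\lambda$. They produce $-2\lambda x_{0,1}$ plus a constant.

Up to a constant, the result is (A.1) with $u=2\lambda\ell-1$. For $1/(2\ell)\le\lambda\le1/\ell$, all values of $\pi$ lie in $[-1,2]$. Distinct heights differ by at least 4, so the dropped constraints hold strictly and we have a LISO solution.

Each difference $x_{m,i}-x_{m,j}$ is a difference of two residuals. The path therefore has at least $\lfloor2^m/3\rfloor$ knots.

*Binary responses without ties.* The responses are integers in $[-45,45]$, and the fitted values lie in $[-47,47]$. Replace an edge with response $y$ and fit $\theta$ by 100 observations, of which $y+50$ are ones and the rest zeros. Give them the fit $(\theta+50)/100\in(0,1)$. Their residuals sum to $y-\theta$, so (2.2) still holds.

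Break every tie by ranking the zeros above the ones. As a cut moves down through a formerly tied group, its residual sum first falls and then rises. It never exceeds the larger of its values at the two ends of the group, so (2.2) is preserved. This proves the bound for $n=1800m+600$.

For other $n$, add observations with response 1 before breaking ties. Give them the value of $X^{(2)}$ belonging to the node $v'$ of height 24, and a new value of $X^{(1)}$ between levels 2 and 4. On the original scale, set $f_1=h(v')+\pi(v')+50\in[73,76]$ at the new value. This respects monotonicity and fits the new observations exactly, so (2.2) is unaffected. Taking $m=\lfloor(n-600)/1800\rfloor$ finishes the proof. ∎

### Proof of Theorem 3

Write $\bar a$ for a centred cut, so that $0<\|\bar a\|\le\sqrt n/2$. Fix a cut $a$. We bound how often it enters or leaves $T(\lambda)$. We may assume that the face $P_a=\{r\in P:\langle a,r\rangle=1\}$ is nonempty.

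Consider the problem in which $\beta_a$ may have either sign, with the same linear penalty. Its residual $r$ is the projection of $Y$ onto $\lambda P_a$. Let $\psi(\lambda,Y)$ be the supremum of $\beta_a$ over its solutions. The optimality conditions give
$$
a\in T(\lambda)\iff\psi(\lambda,Y)\ge0,\qquad \psi(\lambda,Y+s\bar a)=\psi(\lambda,Y)+s. \tag{A.3}
$$

Put $\theta=Y-\bar Y\mathbf 1-r$. The solutions are the vectors satisfying
$$
\beta_b\ge0\ \ (b\ne a),\qquad \sum_b\beta_b\bar b=\theta,\qquad \sum_b\beta_b=\langle\theta,r\rangle/\lambda .
$$
So $\psi$ is the value of a feasible linear programme with a fixed matrix and a continuously varying right-hand side. Either $\psi\equiv\infty$, in which case $a$ is always tight, or $\psi$ is finite and continuous. Assume the latter.

*A Lipschitz bound.* Given the other conditions, the last equation says only that $\beta_b=0$ whenever $\langle b,r\rangle<\lambda$. The solution set contains no line, so $\psi$ is attained at a vertex. At a vertex, the centred cuts in $S=\{a\}\cup\{b:\beta_b>0\}$ are linearly independent. Thus $\psi(\cdot,Y)$ agrees at each point with one of finitely many affine functions. Each has slope $-\gamma_a$, where $d=\sum_{b\in S}\gamma_b\bar b$ solves $\langle b,d\rangle=1$ for all $b\in S$.

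The cuts in $S$ divide each covariate into blocks. Form the bipartite graph with these blocks as nodes and the observations as edges. It is connected. Otherwise the indicator of a component would be a nonconstant step function of each covariate separately, contradicting independence.

On this graph, $d$ is a difference of node potentials, and $\pm\gamma_a$ is the potential difference between two blocks. The sum of $d$ over a block is zero, except for values $+1$ and $-1$ at the extreme blocks of a covariate. So $d$ is an electrical flow through unit resistors with total inflow at most 2. Such a flow is acyclic, and hence no edge carries more than 2. It follows that $|\gamma_a|\le2n$, so $\psi$ is $2n$-Lipschitz in $\lambda$.

*Counting changes.* Write $Y=Y'+Z\bar a/\|\bar a\|$, where $Z\sim N(0,\sigma^2)$ is independent of $Y'$ and has density $\phi_\sigma$. Suppose $a$ is tight at exactly one of $\lambda$ and $\lambda+\varepsilon$. Then $|\psi(\lambda,Y)|\le2n\varepsilon$. By (A.3), given $Y'$, this confines $Z$ to an interval of length at most $2n^{3/2}\varepsilon$. Tightness also requires $\lambda\le\frac12\sqrt n(\|Y'\|+|Z|)$.

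Given $Y'$, the expected number of changes along the grid $\varepsilon,2\varepsilon,\dots$ is therefore at most
$$
2n^{3/2}\int_0^\infty\phi_\sigma\big((2\lambda/\sqrt n-\|Y'\|)_+\big)\,d\lambda=n^2\Big(\frac{\|Y'\|}{\sigma\sqrt{2\pi}}+\frac12\Big).
$$
The expectation of this is at most $n^2(\sqrt n+\|\mu\|/\sigma)$.

The tight sets on the two sides of a knot differ, so a sufficiently fine grid records a separate change for each knot. Sum over the fewer than $2n$ cuts, let $\varepsilon\to0$, and apply Fatou's lemma. ∎

### Proof of Theorem 4

We define a system of linear inequalities, build designs whose polyhedron $P$ imitates it, and then follow the projection of $tY$ onto $P$ as $t$ grows.

#### The system

Let $Q\ge3$ be odd, and let $L\ge Q^2$ and $m$ be integers. The variables are
$$
U_k\ (-4m\le k\le m),\quad V_k\ (-m\le k\le m),\quad W_k\ (1\le k\le m),\quad Z_k\ (1\le k\le7m).
$$
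There are $N=15m+2$ of them, and we call $k$ the *index* of a variable. Write $Z_0=V_0$ and $M_k=U_k+V_k$. We require all variables to be nonnegative, and impose
$$
\begin{aligned}
&LU_k\ge U_{k-1}\ \ (-4m<k\le-3m), && LU_k=U_{k-1}\ \ (-3m<k\le0),\\
&LV_k\ge V_{k-1}\ \ (-m<k\le0), && LZ_k=Z_{k-1}\ \ (1\le k\le7m),\qquad Z_{7m}\le0.
\end{aligned}\tag{A.4}
$$
For each *stage* $k=1,\dots,m$ and each $j=0,\dots,Q$, we also impose
$$
LM_k=M_{k-1},\qquad W_k\le j^2U_{k-1}+(Q-j)^2V_{k-1}-\begin{cases}LV_k,&j\text{ even},\\ LU_k,&j\text{ odd}.\end{cases}\tag{A.5}
$$
Write the whole system, including nonnegativity, as $g\ge0$ for $g$ in a family $\mathcal G$ of linear forms. An equation contributes two forms.

#### Realising the system

Let $C_0$ be a sufficiently large absolute constant, and put $D=n^{C_0}$. A design *realises* the system if there are linear maps $E:\mathbb R^N\to\mathbb R^n$ and $x:\mathbb R^n\to\mathbb R^N$ with the following properties.

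**(R1)** We have $\mathbf 1^TE=0$. For every cut $a$, the form $h\mapsto-\langle a,Eh\rangle$ is a sum of at most $D$ members of $\mathcal G$. Repetitions and the empty sum are allowed.

**(R2)** Each coordinate of $x(r)$ is plus or minus a coordinate of $r$, and $x(Eh)=h$. If $r\in P$, then $\|r-Ex(r)\|_1\le D$ and $g(x(r))\ge-D$ for all $g\in\mathcal G$.

**(R3)** For some $\nu\in[1,n]$, every column of $E$ satisfies $\|E_v\|^2\le C_0L\nu$, and $\|E_{W_k}\|^2\ge\nu$ for all $k$. Columns whose indices differ by more than $C_0L^2$ have disjoint supports.

Both constructions below give each observation $i$ a sign $\sigma_i$ and a *value* $g_i$, which is a sum of at most $n$ members of $\mathcal G$. We set $(Eh)_i=\sigma_ig_i(h)$. A covariate is specified by an ordered partition into groups. Within a group, negative observations are ranked above positive ones, and otherwise in any strict order.

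For a cut inside a group, either all members above it are negative or all members below it are positive. Its inner product with $Eh$ therefore equals that at one end of the group, minus a sum of values. So (R1) need only be checked between groups. Surplus covariates are taken to be copies of existing ones, which leaves $P$ unchanged.

**Lemma 2.** *If $n\ge C_0(m+L^2)$ and $p\ge C_0L^3$, a tie-free design realises the system.*

*Proof.* Choose a prime $q\in[L,2L]$. Sort the variables into eight classes, by letter and by parity of index. Divide each class into consecutive blocks of $q^2$ variables, the last possibly incomplete. Identify each block with a subset of the affine plane $\mathbb F_q^2$. The variables in any one constraint lie in different blocks.

In each plane, choose $L$ directions. For every line $\Lambda$ in these directions, introduce an extra variable $x_\Lambda$ with value $\sum_{v\in\Lambda}h_v$. There are now at most $2N+8q^2$ variables in all.

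In each constraint from (A.4) and (A.5), replace a term $bx_v$, where $|b|\le L$, by
$$
\operatorname{sign}(b)\sum_\Lambda\Big(x_\Lambda-\sum_{u\in\Lambda\setminus\{v\}}x_u\Big),
$$
the outer sum running over $|b|$ lines through $v$. These lines meet only at $v$. Hence the rewritten form has coefficients in $\{0,\pm1\}$. It agrees with the original when the line variables equal their sums. Add to the rewritten forms the forms $\pm(x_\Lambda-\sum_{v\in\Lambda}x_v)$.

Each form meets at most four blocks, and each block meets $O(Qq^2)$ forms. Greedy colouring with $O(L^3)$ colours therefore makes forms of the same colour have disjoint supports.

Give every variable, original or extra, one positive and one negative observation carrying its value. Remaining observations have value zero. The first two covariates have the pairs, and the remaining singletons, as their groups, in opposite orders.

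Each colour gives one further covariate. Working down from the top, create two groups for each form $\sum_v\epsilon_vx_v$ of that colour. The first contains the observation of sign $-\epsilon_v$ for each $v$ in its support. The second contains the partners of these observations. All unused observations form a last group. Between groups, $\langle a,Eh\rangle$ is zero or $-g(h)$ for some $g\in\mathcal G$. This proves (R1).

Let $x_v(r)$ be minus the coordinate of $r$ at the negative observation of $v$. For $r\in P$, the first two covariates bound the sum over each pair or singleton by 2 in absolute value. The cut inside a pair then gives $x_v\ge-2$. The other covariates show that every coloured form is at least $-1-2n$ at $x$. Thus line variables are within $O(n)$ of their sums, and $g(x)\ge-O(Ln)$ for $g\in\mathcal G$. This proves (R2).

Finally, $\|E_v\|^2=2(L+1)$, and two columns overlap only within a block. So (R3) holds with $\nu=1$. ∎

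**Lemma 3.** *If $Q=3$, $n\ge C_0Lm$ and $p\ge3$, a tie-free design realises the system.*

*Proof.* Turn each inequality $g\ge0$ from (A.4) and (A.5) into an equation, using a slack variable with value $g(h)$. For an original variable $v$, let $c_v=O(L)$ be the sum of its absolute coefficients. Replace $v$ by $c_v+L$ copies with value $h_v$, and add equations between consecutive copies. Use a separate copy for each unit of each coefficient.

The resulting matrix has entries in $\{0,\pm1\}$ and $O(Lm)$ columns. Each column has between one and three nonzero entries. Append the negative of every row. Assign positive integers $z_\ell$ to the rows so that no signed sum of between one and six of them, from distinct rows, vanishes. A greedy choice gives $z_\ell=O(n^5)$.

A column now has $2d\le6$ nonzero entries. List their rows as $\ell_1,\dots,\ell_{2d}$, with entry $(-1)^i$ in row $\ell_i$. Put
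$$
\omega_i=z_{\ell_i},\quad \omega_{i+2d}=-z_{\ell_i}\quad(1\le i\le2d),\qquad S_i=\sum_{j\le i}(-1)^j\omega_j .
$$
Then $S_{4d}=S_0=0$. Moreover, $S_0,\dots,S_{4d-1}$ are distinct. Indeed, the difference of two of them is, up to sign, a sum along a cyclic arc of length at most $2d$, and such an arc involves distinct rows.

Create $4d$ observations carrying the value of this column. Observation $i$ has sign $(-1)^i$ and three labels
$$
(-S_e-\tau,\ \ S_o+\tau,\ \ \omega_i),
$$
where $e$ and $o$ are the even and odd members of $\{i-1,i\}$. The labels sum to zero. Choose the integers $\tau$ so that different columns share no first label and no second label. Give each remaining observation value zero and three unused integer labels summing to zero. All labels can be bounded by a fixed power of $n$.

Covariate $k\in\{1,2,3\}$ groups and orders the observations by their $k$th label. Apart from singletons, a group of covariate 1 or 2 is a pair of cyclically adjacent observations from one column, with opposite signs. A group of covariate 3 contains one observation for each nonzero entry of a row, with the sign of that entry. So $Eh$ sums to zero on every group, which proves (R1).

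Now let $r\in P$. Since the labels sum to zero, summation by parts gives
$$
\sum_a\gamma_a\langle a,r\rangle=0 .
$$
Here $a$ runs over the cuts between groups of the three covariates, and $\gamma_a\ge1$ is the gap between the adjacent labels. Each $\langle a,r\rangle$ is at most 1, so each is at least $-\sum_b\gamma_b$. All group sums of $r$ are thus bounded by a fixed power of $n$.

Up to errors of such a size, the numbers $\sigma_ir_i$ are constant within each column, by covariates 1 and 2. They satisfy all the equations, by covariate 3. They are nonnegative, by the cuts inside the pairs. Taking $x_v(r)=\sigma_ir_i$ for one observation $i$ of a copy of $v$ proves (R2).

The column $E_v$ has between $L$ and $O(L)$ entries $\pm1$ on copies of $v$. It also has $O(1)$ entries of size at most $L$ on slack variables. Two columns overlap only if their variables share a constraint. So (R3) holds with $\nu=L$. ∎

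#### Parameters and noise

Translation and positive scaling of $Y$ do not change $K$, so assume that $F$ has mean zero and variance one. For a unit vector $u$, the variable $\langle u,Y\rangle$ has mean zero, variance one and fourth moment bounded in terms of $F$. The mean of its positive part is therefore bounded below. By the Paley–Zygmund inequality, there is $\rho=\rho(F)>0$ such that
$$
\mathbb P\{\langle u,Y\rangle\ge\rho\}\ge\rho\qquad\text{for every unit vector }u. \tag{A.6}
$$

Set $L=C_1Q^4$, where $C_1\ge16$ is a large integer depending only on $F$.

- If $\min(n,p)$ exceeds a sufficiently large constant depending on $F$, let $Q$ be the largest odd integer with $Q^{100}\le\min(n,p)$. Use Lemma 2 with $m=\lfloor n/(2C_0)\rfloor$.
- Otherwise let $Q=3$, and use Lemma 3 with $m=\lfloor n/(C_0L)\rfloor$.

For large $n$, both cases give
$$
m\ge c'n,\qquad Q\ge\min(n,p)^{c'},\qquad C_0L^2\le n^{1/4}, \tag{A.7}
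$$
with $c'=c'(F)>0$. From now on all estimates are uniform in $p$. We write $\Pi$ for a fixed power of $n$, which may change from line to line.

For $i\in[-11m/3,-10m/3]$, the *$U$-ray from $i$* is the vector $h$ with $U_k=L^{i-k}$ for $k\ge i$ and all other coordinates zero. It satisfies the whole system. For $i\in[-2m/3,-m/3]$, the *$V$-ray from $i$* has $V_k=L^{i-k}$ for $k\ge i$, has $Z_k=L^{i-k}$, and is zero elsewhere. It violates only $Z_{7m}\le0$, and by at most $L^{-7m}$.

Let $h^\circ$ be the part of a ray with indices at most $i+\sqrt n$. Then
$$
\|Eh^\circ\|\ge1,\qquad \|E(h-h^\circ)\|\le\Pi L^{-\sqrt n}. \tag{A.8}
$$

Write $\xi(v)=\langle Y,E_v\rangle$ and
$$
\zeta_l=|\xi(U_l)|+|\xi(V_l)|+|\xi(W_{l+1})|\qquad(1\le l\le m),
$$
omitting the last term when $l=m$. Call a stage $k>m/2$ *good* if
$$
\xi(W_k)\ge\rho\sqrt\nu\qquad\text{and}\qquad\sum_{l=k}^m(2Q^2/L)^{l-k+1}\zeta_l\le\rho\sqrt\nu/8. \tag{A.9}
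$$

**Lemma 4.** *With probability tending to one, $\|Y\|\le n$, some $U$-ray and some $V$-ray satisfy $\langle Y,Eh^\circ\rangle\ge\rho$, and at least $\rho m/4$ stages are good.*

*Proof.* The first claim follows from Markov's inequality. For the second, take starting points $\lceil2\sqrt n\rceil$ apart. By (R3), the vectors $Eh^\circ$ have disjoint supports. This gives order $\sqrt n$ independent trials for each kind of ray, and each succeeds with probability at least $\rho$.

Collections of variables $\xi(v)$ whose indices are more than $n^{1/4}$ apart are independent. By (A.6), (R3) and Chebyshev's inequality, with probability tending to one, at least $\rho m/3$ stages $k>m/2$ satisfy the first condition in (A.9), and
$$
\sum_l\zeta_l\le6m\sqrt{C_0L\nu}.
$$
The sums in the second condition then total at most $(4Q^2/L)\sum_l\zeta_l\le24m\sqrt{C_0\nu/C_1}$. If $C_1$ is large enough, at most $\rho m/12$ of them exceed $\rho\sqrt\nu/8$. ∎

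#### Following the path

Fix $Y$ satisfying Lemma 4. For $t\ge L^{3m}$, let $r=t\,r_{1/t}$ be the projection of $tY$ onto $P$. Then $\|r\|\le tn$, and
$$
\langle tY-r,r'-r\rangle\le0\qquad(r'\in P). \tag{A.10}
$$
The letters $U_k,V_k,W_k,Z_k$ now denote the coordinates of $x=x(r)$. They are continuous in $t$, and satisfy the system up to errors $D$.

We first show that $M_0$ is large. If $\kappa Eh\in P$ with $\kappa>0$, then (A.10) gives
$$
\langle tY-r,Eh\rangle\le t^2n^2/\kappa .
$$
By (R1), we may take any $\kappa$ for the $U$-ray of Lemma 4, and $\kappa=L^{7m}/D$ for its $V$-ray. Using (A.8), we obtain $\langle r,Eh^\circ\rangle\ge\rho t/2$. This holds for the $U$-ray at all $t$, and for the $V$-ray when $t\le L^{6m}$.

By (R2) and (R3), some coordinate of $x$ with index within $2\sqrt n$ of the starting point then has absolute value at least $t/\Pi$. It is positive, since $t/\Pi>D$. Following (A.4) from that coordinate to index zero gives
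$$
M_0\ge tL^{-4m}/\Pi-2D\quad(t\ge L^{3m}),\qquad M_0\ge tL^{-m}/\Pi-2D\quad(L^{3m}\le t\le L^{6m}).
$$
Hence $M_0\ge L^{2m}/\Pi$ throughout, and $M_0\to\infty$ as $t\to\infty$. By (A.5),
$$
|M_k-L^{-k}M_0|\le D,\qquad M_k\ge L^m/\Pi\qquad(0\le k\le m). \tag{A.11}
$$

Define $s_k=V_k/M_k$ and $w_k=W_k/M_{k-1}$. Also put
$$
\delta=L^{-m/2},\qquad \eta_k=(2Q^2)^{k-m-1},
$$
so that $\delta=o(\eta_0)$. Let $\chi_j(s)=s$ for even $j$ and $\chi_j(s)=1-s$ for odd $j$, and set
$$
\begin{aligned}
\varphi_j(s,s')&=j^2(1-s)+(Q-j)^2s-\chi_j(s')\\
&=Q^2s(1-s)+(Qs-j)^2-\chi_j(s').
\end{aligned}
$$
By (R2), (A.5) and (A.11), for large $n$,
$$
-\delta\le s_k\le1+\delta,\qquad-\delta\le w_k\le\varphi_j(s_{k-1},s_k)+\delta\quad(0\le j\le Q). \tag{A.12}
$$
Taking $j=0$ gives
$$
\max(s_k,w_k)\le Q^2s_{k-1}+2\delta. \tag{A.13}
$$

Call level $k$ *low* if $s_k\le\eta_k$, and *high* if $s_k\ge1-\eta_k$. By (A.13), if level $k-1$ is low then so is level $k$. The same holds for high levels, because (A.5) is symmetric under $U\leftrightarrow V$ and $j\leftrightarrow Q-j$.

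At $t=L^{3m}$, (A.4) gives $U_0\le L^{-3m}U_{-3m}+D\le n+D$, so level 0 is high. The constraints on $Z$ give $V_0\le2L^{7m}D$ for all $t$. Since $M_0\to\infty$, level 0 is eventually low.

**Lemma 5.** *Suppose that stage $k$ is good and $s_{k-1}=j/Q$, where $1\le j\le Q-1$. Then level $k$ is low if $j$ is even, and high if $j$ is odd.*

*Proof.* By symmetry, take $j$ even. Suppose that $s:=s_k>\eta_k$, and write $\eta=\eta_0\le s/18$. We construct a feasible direction that contradicts (A.10).

Define $x^*$ by changing only $U_l,V_l,W_l$ for $l\ge k$. Keep each $M_l$ fixed, and set
$$
s_l^*=\eta\ \ (l\ge k),\qquad w_k^*=j(Q-j)-2\eta,\qquad w_l^*=\eta\ \ (l>k).
$$
Let $h=x^*-x$. The second formula for $\varphi_i$ gives $\varphi_i(j/Q,\eta)\ge j(Q-j)-\eta$ for all $i$. The first gives $\varphi_i(\eta,\eta)\ge4\eta$. The equations $LM_l=M_{l-1}$ are unaffected by the change. Therefore every $g\in\mathcal G$ with $g(h)\ne0$ satisfies $g(x^*)\ge\eta M_m/2$.

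Suppose a cut $a$ has $\langle a,Eh\rangle>0$. One of the forms representing it in (R1) then has $g(h)<0$, and so $g(x)>g(x^*)\ge\eta M_m/2$. By (R2) and (A.11),
$$
\langle a,r\rangle\le-\eta M_m/2+D^2+D<1.
$$
Thus $r+\varepsilon Eh\in P$ for small $\varepsilon>0$, and (A.10) gives $\langle Y-r/t,Eh\rangle\le0$.

We now estimate this inner product from below. By (A.12),
$$
h_{W_k}\ge(s-2\eta-\delta)M_{k-1}\ge sM_{k-1}/2.
$$
By (A.13) and induction, $s_l$ and $w_l$ lie in $[-\delta,(2Q^2)^{l-k}s]$ for $l>k$. Together with (A.11), this bounds all the other changed coordinates:
$$
|h_{U_l}|,\ |h_{V_l}|,\ |h_{W_{l+1}}|\le2sM_{k-1}(2Q^2/L)^{l-k+1}\qquad(l\ge k).
$$

Every coordinate of $x$ with index at least $m/4$ has absolute value at most $\Pi(1+tL^{-m/4})$. This follows from (A.4), (A.5) and $M_0\le2tn$. By (R2) and (R3), we conclude that $\langle r,E_v\rangle/t=o(1)$, uniformly in $t$ and in the changed variables $v$. Now (A.9) gives
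$$
\langle Y-r/t,Eh\rangle\ge sM_{k-1}\Big(\frac{\rho\sqrt\nu}2-\frac{\rho\sqrt\nu}4-o(1)\Big)>0,
$$
a contradiction. ∎

Consider an interval of $t$ with level $k-1$ low at one end and high at the other. Level $k$ is then also low and high at those ends. By continuity, starting from the low end, we can choose successive points at which $s_{k-1}=1/Q,2/Q,\dots,(Q-1)/Q$. If stage $k$ is good, Lemma 5 shows that level $k$ alternates between low and high $Q$ times on the interval.

Every stage therefore preserves the alternations, and every good stage multiplies their number by $Q$. Consequently $V_m-U_m$ changes sign at least $Q^{\rho m/4}$ times. This quantity is $t$ times a fixed linear function of $r_{1/t}$. Hence $K\ge Q^{\rho m/4}-1$, and (A.7) completes the proof. ∎

### Proof of Theorem 6

Use the dataset of Theorem 2, with $1/(2\ell)\le\lambda\le1/\ell$. Let $e_0$ be the edge between levels $-2$ and $-1$, whose residual is $-\lambda$. Let $e_1$ join $(m-1,1)$ to $(m,2)$, and write $b=\pm(x_{m-1,1}-x_{m,2})$ for its residual.

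Define $X^{(3)}$ to be 0 on the copies of $e_0$ and $e_1$, and 1 elsewhere. Break its ties as before. At the cut between the two groups, the two-covariate residual has sum $\lambda-b$.

If $b>0$, every cut of $X^{(3)}$ has sum strictly below $\lambda$. The residual is then unchanged by the third covariate, and (2.2) makes $f_3$ constant in every solution. If $b<0$, the two-covariate residual violates (2.2), so no solution has constant $f_3$.

By (A.2), $x_{m-1,1}-x_{m,2}$ is positive when $x_{m-1}$ has positive type 1. It is negative when $x_{m-1}$ has positive type 2 or 3. The list for level $m-2$ in Lemma 1 contains $2^{m-4}$ disjoint consecutive triples, each showing all three types. By Lemma 1(b), $b$ takes both signs on each triple. This gives an alternating sequence of length $2^{m-4}\ge2^{n/2000}$ for large $n$. ∎

### Proof of Theorem 7

Use the dataset with $18m+6$ observations from the proof of Theorem 2, again with $1/(2\ell)\le\lambda\le1/\ell$. Without monotonicity constraints, the same fit remains optimal provided that $\langle a,r_\lambda\rangle\ge-\lambda$ for every cut.

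At a cut between distinct heights the step is positive, so the sum is $\lambda$. At the cut between $(k,i)$ and its twin, the sum is $\lambda-I$, where $I=3(x_{k,i}-x_{k+1,i})_+$.

Stationarity in (A.1) says that the currents $I$, together with the currents $x_{k,j}-x_{k+1,i}$ for $i\ne j$, form a flow. Its only external inflows are $(z_i-x_{0,i})/\ell$, at the three nodes of level 0. These sum to zero and lie in $[-1/\ell,1/\ell]$, so their positive parts total at most $1/\ell$. Current runs from higher to lower values of $x$, so the flow is acyclic. Hence $I\le1/\ell\le2\lambda$, as required. ∎
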